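# The Hierarchy of Twofold Resource Allocation Automata When All Levels Learn at Once: Global Convergence, Steady-State Loss, and Learning Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Hierarchy of Twofold Resource Allocation Automata (H-TRAA) of Granmo and Oommen divides a resource among $n$ materials by placing an $N$-state automaton at each internal node of a binary tree of depth $D$. Its optimality theorem assumes that every automaton has already reached a local balance. This paper removes that assumption. We take the unit-value functions to be continuous and nonincreasing, and the materials to be accessed at random in proportion to their allocations. First, for every fixed instance and initial state, the coupled system becomes nearly optimal in $O(N^D\log N)$ steps, and its steady-state probability of a fixed loss is exponentially small in $N$. Second, if the unit values have negative derivatives at the optimum, the steady-state loss is $(\Lambda+o(1))/N$ for an explicit constant $\Lambda\le D$. Third, every tree with $D\ge2$ has an instance that needs $\Omega(N^D)$ steps from the central state, so the exponent $D$ is exact. Finally, a variant that gives up proportional access has time-averaged loss $O(D/N)$ after $O(nN^2)$ steps on every nonincreasing instance, with absolute constants.

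**Index Terms**—Nonlinear knapsack problems, learning automata, hierarchical learning, steady-state analysis, convergence time.

## 1 Introduction

### 1.1 Motivation

Large allocation problems are often solved by delegation, which creates a difficulty of its own:

> *A director splits a budget between two departments, each department splits its part between two groups, and so on. Every manager shifts money toward whichever side has recently paid off. A department may contain the best project in the organization and still look poor, because it has not yet learned to fund that project. Its budget is then cut, it runs fewer trials, and it learns more slowly still.*

Does such an organization ever find the best allocation? How long does it take, and how much is lost afterwards because the managers keep adjusting? We answer these questions for the H-TRAA [1], in which each manager is a finite Learning Automaton (LA).

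### 1.2 Formal Problem Formulation

**The stochastic Nonlinear Equality Fractional Knapsack (NEFK) problem.** There are $n\ge2$ materials, and the capacity is normalized to 1. Material $i$ has an unknown nonincreasing unit-value function $p_i:[0,1]\to[0,1]$. Accessing it while it holds the amount $x_i$ gives a reward with probability $p_i(x_i)$, and a penalty otherwise. The aim is to

$$\text{maximize } F(x)=\sum_{i=1}^n\int_0^{x_i}p_i(y)\,dy\quad\text{subject to }\sum_i x_i=1,\ x_i\ge0 .$$

Let $x^*$ be a maximizer, and call $G(x)=F(x^*)-F(x)\in[0,1]$ the *loss*. With $p(x)=(p_i(x_i))_i$, concavity gives

$$G(x)\le\langle x^*-x,p(x)\rangle\le\max_i p_i(x_i)-\langle x,p(x)\rangle. \tag{1}$$

Except in Section 4, the $p_i$ are continuous. The optimum need not be unique or interior.

### 1.3 State of the Art

The closest work is that of Granmo and Oommen [1], which followed the knapsack game of [2]. Their Theorem 1 states, without a rate, that a single automaton is asymptotically optimal for two materials. Their Theorem 2 states that the hierarchy is optimal *if* each automaton has equalized the marginal values of its two children. They observe that the lower automata face a changing environment, and suggest slowing the upper ones. Later LA solutions use continuous states [3] or two time scales [4]. We know of no convergence proof or rate for the coupled H-TRAA.

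For other LA hierarchies, Thathachar and Ramakrishnan [5] treat constant reward probabilities by coupling the step sizes across levels. Thathachar and Phansalkar [6] obtain local convergence from a differential equation. Armstrong [7] leaves joint convergence open for a recent reward-penalty hierarchy.

Outside the LA field, Fontaine, Mannor, and Perchet [8] bound the regret of a tree of nested binary searches. They assume smoothness and a Łojasiewicz inequality, observe all $n$ noisy marginal values in each round, and store running estimates. Their results and ours do not imply one another.

Steady-state fluctuations of constant-step algorithms have a well-developed theory [9], [10]. The added obstacle here is that both the drift and the noise of a starved automaton vanish with its capacity. A similar starvation slows policy gradient methods [11], [12].

### 1.4 Contributions of This Paper

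Items 1–3 concern a fixed tree, fixed continuous unit values, random proportional access, and large $N$.

1. We prove that the H-TRAA is asymptotically optimal when all levels learn simultaneously at one resolution, with a finite-time bound (Theorem 1). This removes the convergence hypothesis of [1, Theorem 2].
2. When the unit values have negative derivatives at the optimum, we find the exact leading constant of the steady-state loss, including for optima on the boundary (Theorem 2).
3. We show that the time bound is tight in the worst case, up to its factor $\log N$ (Theorem 3).
4. We give a variant, with a different access and update rule, whose time-averaged guarantee is polynomial and uniform over all nonincreasing instances (Theorem 4).

### 1.5 Paper Organization

Section 2 specifies the H-TRAA and proves Theorems 1 and 2. Section 3 constructs the slow instance, Section 4 presents the variant, and Section 5 concludes.

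## 2 The H-TRAA as a Coupled System

### 2.1 Overview of the Analysis

On average the hierarchy climbs $F$, but this motion has suboptimal rest points, at which some subtrees have no capacity. The vector $p(x)$ takes only finitely many values at rest points, so near them the environment is almost constant. We construct a Lyapunov function for such an environment, weighting each level about $N$ times more heavily than the one above. It forces the system to leave every suboptimal rest point, and with high probability each departure raises $F$ by a fixed amount.

Throughout Sections 2 and 3, constants may depend on the tree, the instance, and the stated tolerances. They never depend on $N$, the time, or the state.

### 2.2 Details of the H-TRAA

#### 2.2.1 Design

**Hierarchy.** The materials are the leaves of a tree in which each internal node $v$ has two children, $v^L$ and $v^R$. Node $w$ has depth $d(w)$, the root has depth 0, and $D$ is the largest depth. The tree in [1] is balanced, with $D=\log_2 n$.

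Put $h=1/(N+1)$. The automaton at $v$ has a state $q_v\in\{h,2h,\dots,Nh\}$. It gives the *share* $q_v$ to $v^L$ and the share $1-q_v$ to $v^R$. The *capacity* $c_w$ is the product of the shares on the path to $w$, and $x_i=c_i$ at a leaf. Define

$$a_v=q_v(1-q_v),\qquad P_w=\sum_{i\text{ under }w}\frac{x_i}{c_w}\,p_i(x_i).$$

We read $x_i/c_w$ as the product of the shares from $w$ to $i$. Thus $P_w$ is defined on the whole cube $Q=[0,1]^{n-1}$, and we regard $F$ and $G$ as functions on $Q$.

**Access.** At each step, material $i$ is accessed with probability $x_i$. This is the model behind the transition probabilities in [1, (4)–(5)]. We do not analyze the deterministic deadline scheduler also described there.

**Update.** Consider an ancestor $v$ of the accessed material. Let $w$ be its child leading to that material, with share $r$.

- After a reward, $r$ rises by $h$ with probability $\alpha(1-r)$.
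- After a penalty, $r$ falls by $h$ with probability $\beta(1-r)$.

The automata use independent coins, and moves to 0 or 1 are cancelled. The *Reward-Inaction* rule analyzed in [1] is $(\alpha,\beta)=(1,0)$. We also cover *Inaction-Penalty*, $(0,1)$, and *Reward-Penalty*, $(1,1)$.

The result is a finite Markov chain $q(t)$. Every state has a positive holding probability, so the law of $q(t)$ converges to a stationary law, which may depend on $q(0)$.

#### 2.2.2 Basic Identities

Let $w,w'$ be the children of $v$, in either order, and put

$$\kappa=\alpha+\beta,\qquad u(y,z)=\frac{\alpha y+\beta(1-z)}{\kappa},\qquad U_w=u(P_w,P_{w'})\in[0,1].$$

The share $r$ of $w$ can rise through a reward under $w$ or a penalty under $w'$. Hence, unless $r=Nh$,

$$\Pr\{r\text{ rises}\}=\kappa c_va_vU_w. \tag{2}$$

Write $\mathcal LH$ for the expected one-step change of a function $H$, given the state. Since $U_w-U_{w'}=P_w-P_{w'}$, and $a_v\le h$ wherever a move can be cancelled,

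$$\mathcal Lr=\kappa h\,c_va_v(P_w-P_{w'})+O(h^2c_v). \tag{3}$$

Differentiation gives $\partial_vF=c_v(P_{v^L}-P_{v^R})$.

Let $c^*_w$ and $q^*_v$ be the capacities and shares of $x^*$, with $q_v^*$ arbitrary if $c_v^*=0$. Then

$$\langle x^*-x,p(x)\rangle=\sum_v c_v^*(q_v^*-q_v)(P_{v^L}-P_{v^R}). \tag{4}$$

Indeed, the summand equals $c^*_{v^L}P_{v^L}+c^*_{v^R}P_{v^R}-c_v^*P_v$, and these terms telescope. This is the performance difference identity [13] on a tree. Summing over internal nodes also gives

$$\sum_v c_v^*=\sum_i x_i^*d(i)\le D. \tag{5}$$

**A test function for one automaton.** Fix $\Delta\in(0,1]$ and an integer $m\le N$. Put $J=4/\Delta$ and

$$b_j=\begin{cases}1/(j+J),&0\le j\le m,\\ (1-\Delta/4)^{j-m}b_m,&j>m,\end{cases}\qquad \varphi(k)=\sum_{j=k}^{N-1}b_j .$$

Then $b_j\ge(1-\Delta/4)b_{j-1}$, $b_j\le1/(j+J)$, and $0\le\varphi(k)\le\ln(N/k)$. If $w$ has share $kh$, (2) gives

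$$\mathcal L\varphi(k)\le\kappa c_va_vb_{k-1}\big[U_{w'}-(1-\Delta/4)U_w\big]+\kappa hc_vb_N .$$

The last term pays for the cancelled move at $k=N$. The cancellation at $k=1$ only lowers the drift.

The bracket is at most 1, and it is at most $-\Delta/4$ when $P_w-P_{w'}\ge\Delta/2$. Moreover, $a_vb_{k-1}\le h$ always, and $a_vb_{k-1}\ge h(1-kh)/J$ when $k\le m$. Therefore

$$\mathcal L\varphi(k)\le\kappa hc_v(1+b_N)\quad\text{always}, \tag{6}$$

$$\mathcal L\varphi(k)\le\kappa hc_v\Big(b_N-\frac{\Delta^2}{16}(1-kh)\mathbf 1\{k\le m\}\Big)\quad\text{if }P_w-P_{w'}\ge\frac\Delta2. \tag{7}$$

### 2.3 Analysis of Global Convergence

For $H\in C^1(Q)$, put $\Gamma_H=\sum_va_v\,\partial_vG\,\partial_vH$. By (3) and the uniform continuity of $\nabla H$,

$$\mathcal LH=-\kappa h\Gamma_H+o(h) \tag{8}$$

uniformly in the state. The *rest points* form the compact set $K=\{q\in Q:\Gamma_G(q)=0\}$.

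**Lemma 1.** *The pair $(G,p(x))$ takes finitely many values on $K$.*

**Proof.** Let $q\in K$ and $x_i>0$. At each ancestor $v$ of $i$ we have $c_v>0$, and either the share toward $i$ is 1 or $a_v>0$. In the second case $P_{v^L}=P_{v^R}$. In both cases the child toward $i$ has value $P_v$. Thus $p_i(x_i)=P_{\rm root}$ on the support of $x$.

Suppose that two rest points have allocations $x,x'$ with the same support, and root values $\lambda>\lambda'$. Monotonicity gives $x_i<x_i'$ throughout that support, which is impossible because both sum to 1. So the root values agree, and $p(x)=p(x')$. Then $\langle x'-x,p(x)\rangle=0$, and concavity in both directions gives $F(x)=F(x')$. There are finitely many supports. □

The next lemma is a standard level-crossing argument with exponential supermartingales; compare [14], [15].

**Lemma 2.** *Let $H\in C^1(Q)$, with $H(K)$ finite and $\Gamma_H>0$ outside $K$. For every $\eta>0$ there is $\gamma>0$ such that, for large $N$, every initial state, and every $T$,*

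$$\Pr\{H(q(t'))-H(q(t))\ge\eta\text{ for some }t\le t'\le T\}\le Te^{-\gamma N}.$$

**Proof.** Choose finitely many closed intervals of positive length, disjoint from $H(K)$, such that every interval of length $\eta$ in the range of $H$ contains one of them.

Let $[A,B]$ be one such interval. By compactness, $\Gamma_H\ge\mu>0$ on $H^{-1}[A,B]$, so $\mathcal LH\le-\mu h/2$ there. An increment $X$ of $H$ satisfies $|X|\le Ch$. Hence, for a small fixed $\theta>0$,

$$Ee^{\theta X/h}\le1-\theta\mu/2+\theta^2C^2\le1 .$$

Thus $e^{\theta H/h}$, stopped when $H$ leaves $(A,B)$, is a supermartingale. From a value in $(A,A+Ch]$, the probability of leaving upward is at most $e^{\theta C-\theta(B-A)/h}$.

A rise by $\eta$ requires such a crossing of one of the intervals. Sum over the intervals and the starting times of the crossing. □

We now come to the main step, which controls starved subtrees.

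**Lemma 3.** *Fix a node $z$, numbers $g_i\in[0,1]$ for the leaves under $z$, and $\varepsilon>0$. Put $\bar g=\max g_i$. There are $\delta,\theta,C>0$ and, for large $N$, a function $0\le V\le CN^{D-1}\ln N$ such that*

$$\mathcal LV\le-\theta h\,\mathbf 1\{P_z<\bar g-\varepsilon\}+e^{-\theta N}$$

*at every state where $|p_i(x_i)-g_i|\le\delta$ for all leaves $i$ under $z$.*

**Proof.** We work in the subtree of $z$. Choose $\Delta\in(0,1]$ so that each $g_i$ either equals $\bar g$ or is at most $\bar g-\Delta$. Put

$$\eta=\frac{\min(\varepsilon,\Delta)}{4D},\qquad\delta=\frac{\min(\varepsilon,\Delta)}8 .$$

A node is *good* if its subtree has a leaf with $g_i=\bar g$. It is *mixed* if exactly one of its children is good. For mixed $v$, let $k_vh$ be the share of the good child, and call $v$ *settled* if $k_vh\ge1-\eta$.

Suppose that all mixed nodes in the subtree of a good node $w$ are settled. A random descent from $w$ leaves the good nodes with probability at most $D\eta$. Hence $P_w\ge\bar g-D\eta-\delta$. A node that is not good has value at most $\bar g-\Delta+\delta$. Two facts follow:

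- (a) If no unsettled node lies strictly below a mixed node, the value of its good child exceeds that of its other child by at least $\Delta/2$.
- (b) If $P_z<\bar g-\varepsilon$, some mixed node is unsettled.

Use $\varphi$ with $m=\lceil(1-\eta)/h\rceil$, so that $b_N$ is exponentially small in $N$. Put $\theta_0=\eta\Delta^2/16$, $A=2n/\theta_0$, and

$$V=\sum_{v\text{ mixed}}(A/h)^{d(v)}\varphi(k_v),\qquad \nu_v=(A/h)^{d(v)}c_v .$$

Internal nodes have depth at most $D-1$, which gives the bound on $V$. Every share is at least $h$. Therefore $\nu_v\ge1$, and $\nu$ grows by a factor of at least $A$ from parent to child.

The terms containing $b_N$ in (6) and (7) make an exponentially small total contribution to $\mathcal LV$, and we set them aside. If all mixed nodes are settled, (a) and (7) show that the remaining drift is nonpositive.

Otherwise, let $v^\circ$ maximize $\nu_v$ among the unsettled nodes. No unsettled node lies strictly below $v^\circ$, so by (7) it contributes at most $-\kappa\theta_0h\nu_{v^\circ}$. A mixed node with an unsettled node strictly below it has $\nu_v\le\nu_{v^\circ}/A$, so by (6) it contributes at most $\kappa h\nu_{v^\circ}/A$. All other contributions are nonpositive. The total is at most

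$$\kappa h\nu_{v^\circ}(-\theta_0+n/A)\le-\theta_0h/2 .$$

Together with (b), this proves the lemma. □

**Theorem 1.** *Fix a tree, continuous nonincreasing unit values, and $\varepsilon>0$. There are $C,\gamma>0$ such that, for large $N$, every initial state, and every $t$,*

$$\Pr\{G(x(t))>\varepsilon\}\le2^{\,1-t/(CN^D\ln N)}+e^{-\gamma N}.$$

*In particular, $\lim_{N\to\infty}\lim_{t\to\infty}E\,G(x(t))=0$.*

**Proof.** Let $\tau$ be the first time that $G\le\varepsilon/2$. We divide the time before $\tau$ into rounds, bound the length of a round, and show that only boundedly many rounds can be completed.

*Neighborhoods.* By Lemma 1, $K$ is a finite disjoint union of compact sets $K^g=\{q\in K:p(x)=g\}$. Apply Lemma 3 at the root to each $g$, with tolerance $\varepsilon/4$. Take $\delta\le\varepsilon/4$ small enough for all of them.

Measure distances in the maximum norm. Choose $R>0$ so that the $3R$-neighborhoods of the sets $K^g$ are disjoint, and $\|p(x)-g\|_\infty\le\delta$ on that of $K^g$. In this neighborhood, (1) shows that $G>\varepsilon/2$ implies $P_{\rm root}<\bar g-\varepsilon/4$.

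*Length of a round.* The first stage of a round lasts until $\operatorname{dist}(q,K)\le R$. The second lasts until $\operatorname{dist}(q,K)\ge2R$. Both are cut off at $\tau$.

In the first stage, $\Gamma_G$ is bounded away from zero. By (8) and optional stopping, its expected length is $O(N)$. In the second stage, the chain stays near a single $K^g$, because $h<R$. Lemma 3 gives $\mathcal LV\le-\theta h/2$ there, so the expected length is $O(N^D\ln N)$.

*Number of rounds.* Take a smooth $\chi$ with values in $[0,1]$, equal to 0 within distance $R$ of $K$ and to 1 at distance at least $2R$. For small $\eta>0$, both $G$ and $H=G+4\eta\chi$ satisfy the hypotheses of Lemma 2, because $\Gamma_G$ is bounded away from zero wherever $\nabla\chi\ne0$.

Put $M=\lceil1/\eta\rceil$. By Markov's inequality, there is $T_1=O(N^D\ln N)$ such that, with probability at least $3/4$, either $\tau\le T_1$ or $M$ rounds are complete by time $T_1$.

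By Lemma 2, with probability $1-o(1)$ neither $G$ nor $H$ rises by $\eta$ up to time $T_1$. On that event a first stage raises $G$ by less than $\eta$. A complete second stage takes $\chi$ from 0 to 1, and so lowers $G$ by more than $3\eta$. Then $M$ complete rounds would lower $G$ by more than 1, which is impossible. Thus $\Pr\{\tau\le T_1\}\ge1/2$ from every state.

*Conclusion.* Let $j=\min(\lfloor t/T_1\rfloor,N)$. The chain avoids $\{G\le\varepsilon/2\}$ throughout $[t-jT_1,t]$ with probability at most $2^{-j}$. By Lemma 2, $G$ rises by $\varepsilon/2$ in this window with probability at most $NT_1e^{-\gamma'N}$. Adding these bounds proves the theorem. □

### 2.4 Analysis of the Steady-State Loss

At an optimum there is a multiplier $\lambda$ such that $p_i(x_i^*)\le\lambda$ for all $i$, with equality when $x_i^*>0$. Let $Z=\{i:p_i(x_i^*)=\lambda\}$. Call the instance *regular* if each $p_i$ with $i\in Z$ has a finite negative derivative at $x_i^*$, one-sided at 0 or 1. Regularity and $n\ge2$ imply $0<\lambda<1$. Put

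$$\sigma=u(\lambda,\lambda)>0,\qquad g_w=\max_{i\text{ under }w}p_i(x_i^*).$$

Thus $\sigma$ is $\lambda$ for Reward-Inaction, $1-\lambda$ for Inaction-Penalty, and $1/2$ for Reward-Penalty.

An internal node with $c_v^*>0$ is a *split node* if both children have positive optimal capacity. Otherwise it is an *edge node*. For an edge node whose child $w$ has $c_w^*=0$, define

$$\rho_v=\frac{u(g_w,\lambda)}{u(\lambda,g_w)}\in[0,1],\qquad \ell_v=c_v^*\,u(\lambda,g_w)\,\psi(\rho_v),\qquad\psi(\rho)=\frac{\rho}{-\ln(1-\rho)},$$

with $\psi(0)=1$ and $\psi(1)=0$. Note that $\rho_v=1$ exactly when $g_w=\lambda$.

**Theorem 2.** *For a regular instance with continuous nonincreasing unit values, and any stationary laws $\pi_N$ of the H-TRAA,*

$$\lim_{N\to\infty}N\,E_{\pi_N}G=\Lambda:=\frac\sigma2\sum_{v\text{ split}}c_v^*+\sum_{v\text{ edge}}\ell_v\ \le\ D .$$

*If all $x_i^*$ are positive, then $\Lambda=\frac\sigma2\sum_ix_i^*d(i)$. On the balanced tree this equals $\frac\sigma2\log_2n$.*

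**Proof.** We localize the stationary law and separate the loss into a quadratic part and a linear part. Each part is then evaluated from the balance equations of individual automata. All expectations are under $\pi_N$.

*Localization.* We have

$$G=\sum_i\int_{x_i}^{x_i^*}(p_i(y)-\lambda)\,dy. \tag{9}$$

By regularity, the $i$th term is positive unless $x_i=x_i^*$. So $x^*$ is unique, and Theorem 1 makes the probability outside any fixed neighborhood of $x^*$ exponentially small.

Apply Lemma 3 at any node $w$, with $g_i=p_i(x_i^*)$. Since $E\mathcal LV=0$ and $V$ is polynomially bounded, $\Pr\{P_w<g_w-\varepsilon\}$ is exponentially small. By continuity, so is $\Pr\{P_w>g_w+\varepsilon\}$. We can therefore choose $\delta_N\to0$ so slowly that

$$\mathcal A=\{\|x-x^*\|_\infty\le\delta_N\text{ and }|P_w-g_w|\le\delta_N\text{ for all }w\}$$

has probability $1-O(N^{-5})$. Its complement is negligible in every expectation below, and all $o(1)$ terms on $\mathcal A$ are uniform.

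Define the nonnegative quantities

$$W=\sum_{i\in Z}(x_i-x_i^*)(\lambda-p_i(x_i)),\qquad B=\sum_{i\notin Z}x_i(\lambda-p_i(x_i)).$$

Differentiability on $Z$, continuity off $Z$, and (9) give

$$G=(\tfrac12+o(1))W+(1+o(1))B\quad\text{on }\mathcal A. \tag{10}$$

*The linear part.* Let $\mathcal M$ be the set of nodes with children $w,w'$ satisfying $g_w<\lambda=g_{w'}$. Its members with $c_v^*>0$ are exactly the edge nodes with $\rho_v<1$.

Let $v$ be an edge node or a member of $\mathcal M$, and let $r=kh$ be the share of its child $w$. Then $r=o(1)$ on $\mathcal A$. For an edge node, this follows from $c_w\to0$ and $c_v\to c_v^*>0$. For $v\in\mathcal M$, it follows from $r(P_{w'}-P_w)=P_{w'}-P_v=o(1)$.

By (2), the equation $E\mathcal Lk=0$ reads

$$E[c_va_v(P_{w'}-P_w)]=h(1-h)\big(E[c_vU_{w'};k=1]-E[c_vU_w;k=N]\big).$$

Consequently,

$$N\,E[c_va_v(P_{w'}-P_w)]=c_v^*\,u(\lambda,g_w)\Pr\{k=1\}+o(1). \tag{11}$$

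If $c_v^*=0$, this tends to zero. At an edge node, equality of the stationary flows between $k=j$ and $k=j+1$ gives

$$j(1-jh)\,E[c_vU_w;k=j]=(j+1)(1-(j+1)h)\,E[c_vU_{w'};k=j+1].$$

Hence every subsequential pointwise limit $\pi$ of the law of $k$ satisfies $\pi(j)=\pi(1)\rho_v^{j-1}/j$.

If $\rho_v=1$, summability forces $\pi(1)=0$. If $\rho_v<1$, then $c_va_v(P_{w'}-P_w)$ is at least a constant times $kh$ on $\mathcal A$, so (11) gives $E[k;\mathcal A]=O(1)$. The laws of $k$ are then tight, $\pi$ has mass 1, and $\pi(1)=\psi(\rho_v)$. In both cases, (11) tends to $\ell_v$.

The subtrees of the children $w$, for $v\in\mathcal M$, partition the materials outside $Z$. So on $\mathcal A$,

$$B=\sum_{v\in\mathcal M}c_w(\lambda-P_w)=(1+o(1))\sum_{v\in\mathcal M}c_va_v(P_{w'}-P_w).$$

Since $\ell_v=0$ when $\rho_v=1$, we obtain

$$N\,EB\to\sum_{v\text{ edge}}\ell_v. \tag{12}$$

*The quadratic part.* At a split node, put $\xi=q_v-q_v^*$ and $a_v^*=q_v^*(1-q_v^*)>0$. No move of this automaton is cancelled on $\mathcal A$, so there

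$$\mathcal L\xi^2=\kappa c_va_v\big[2h\xi(P_{v^L}-P_{v^R})+h^2(U_{v^L}+U_{v^R})\big].$$

From $E\mathcal L\xi^2=0$ we get

$$N\,E\Big[\frac{c_va_v}{a_v^*}\,\xi\,(P_{v^R}-P_{v^L})\Big]\to\sigma c_v^*. \tag{13}$$

Identity (4) says that $W+B=\sum_vT_v$, where

$$T_v=c_v^*\xi(P_{v^R}-P_{v^L})\ \text{ at split nodes},\qquad T_v=c_v^*r(P_{w'}-P_w)\ \text{ at edge nodes}.$$

On $\mathcal A$, the integrands in (13) and (11) equal $(1+o(1))T_v$ at these nodes. The $T_v$ can have either sign, so we must bound their absolute values before summing.

Put $\zeta=\sum_{i\in Z}|x_i-x_i^*|$ and $Y=\sum_{i\notin Z}x_i$. On $\mathcal A$, regularity gives $\zeta^2\le CW$, $Y\le CB$, and

$$c_z|P_z-\lambda|\le C(c_z\zeta+Y)\quad\text{for every node }z.$$

At a split node, $|\xi|\le C(\zeta+Y)$. At an edge node, $r\le Cc_w\le C(\zeta+Y)$. In both cases,

$$|T_v|\le C\big((\zeta+Y)^2+Y\big)\le C'(W+B).$$

The integrands therefore sum to $(1+o(1))(W+B)$ on $\mathcal A$, and

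$$N\,E(W+B)\to\sigma\sum_{v\text{ split}}c_v^*+\sum_{v\text{ edge}}\ell_v .$$

Subtracting (12) and substituting in (10) proves the limit. The remaining claims follow from (5), since $u\le1$ and $\psi\le1$. □

**Remarks.** Theorem 2 has two consequences for regular instances with an interior optimum.

1. The slopes of the $p_i$ do not enter $\Lambda$. Although $n-1$ automata fluctuate, each level of a balanced tree costs only $\sigma/(2N)$ to leading order.
2. The best tree for the steady state is a Huffman tree [16] for $x^*$. For it, $2\Lambda/\sigma$ is within 1 of the entropy of $x^*$ in bits.

**Example 1—Exponential and Linear Unit Values.** The test functions of [1] are $0.7e^{-ix}$ and $\max(0.7-ix,0)$. Both families are regular, with $x_i^*=1/(iH_n)$, where $H_n$ is the harmonic number. Their multipliers are $0.7e^{-1/H_n}$ and $0.7-1/H_n$. On the balanced tree with $n=512$, Theorem 2 gives the following values of $\Lambda$.

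| Unit values | Reward-Inaction | Reward-Penalty | Inaction-Penalty |
|---|---|---|---|
| Exponential | 2.72 | 2.25 | 1.78 |
| Linear | 2.49 | 2.25 | 2.01 |

These values are consistent with the simulations in [1], where Reward-Inaction was slightly the least accurate rule.

## 3 Learning Time I: A Slow Instance

### 3.1 Problem Specification

Fix any tree with $D\ge2$. Let $b$ be a deepest leaf, $b'$ its sibling, and $v_0,\dots,v_{D-1}$ its ancestors, starting from the root. Put

$$s=4^{-D}/8,\qquad y_1=e^{-s},\qquad g=1-s(1-y_1),$$

so that $3/4<y_1<g<1$. Choose constants $1>g_0>\dots>g_{D-2}=g$. The unit values are as follows:

- $p_b$ is 1 on $[0,4s]$, is 0 on $[8s,1]$, and is linear in between.
- $p_{b'}$ is identically 0.
- For $d\le D-2$, every leaf under $v_d$ but not under $v_{d+1}$ has the constant value $g_d$.

Material $b$ thus reveals its worth only after its allocation has shrunk.

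### 3.2 Analysis of the Instance

**Theorem 3.** *For this instance there are $\varepsilon_0,C>0$ with the following property. If $N$ is large and odd, and all shares start at $1/2$, then for every $T$,*

$$\Pr\Big\{\min_{t\le T}G(x(t))<\varepsilon_0\Big\}\le C\Big(\frac1N+\frac T{N^D}\Big).$$

**Proof.** Let $y$ be the share of $b$, let $r$ be the share of $v_{D-1}$, and write $c_d=c_{v_d}$. We show that the loss is large while $y\le y_1$. We then show that the chain enters a region where $y\le y_1$, and that the two lowest automata move too rarely to leave it.

*The loss.* Suppose $y\le y_1$. Moving the amount of $b'$ to a material of value $g_0$ gains at least $g_0(1-y_1)x_b$. If $x_b\le2s$, moving an amount $2s$ to $b$ gains at least $2s(1-g_0)$. Hence

$$G\ge\varepsilon_0:=2s\min\{g_0(1-y_1),\,1-g_0\}.$$

*A barrier.* Let $\omega(y)=\ln y$ for $y\ge1/2$, continued along its tangent for $y<1/2$. Then $\omega'$ is Lipschitz, $y\omega'(y)\le1$, and $-1-\ln2\le\omega\le0$. Put

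$$\Psi=(1-s)\,\omega(y)-\ln(1-r).$$

We have $P_{v_{D-1}}=y\,p_b(x_b)$. For $r\le0.9$, (3) and Taylor's formula give

$$\mathcal L\Psi\le\kappa hc_{D-1}\big[(1-s(1-y))\,p_b(x_b)-g\big]+Ch^2c_{D-2}. \tag{14}$$

The increment of $\Psi$ has conditional second moment at most $Ch^2c_{D-2}$, because $\Psi$ changes only when a leaf under $v_{D-2}$ is accessed.

*Entering the trap.* Up to time $t_1=\lfloor(N+1)/4\rfloor$, all shares lie in $[1/4,3/4]$. Thus $y\le y_1$, $p_b(x_b)=0$, and $c_{D-1}\ge32s$. By (14), the accumulated drift of $\Psi$ is at most $-4s+o(1)$. Its martingale part has variance $O(1/N)$, and initially $\Psi=s\ln2$. By Chebyshev's inequality, $\Psi\le-2s$ at time $t_1$ with probability $1-O(1/N)$. We condition on this event and may assume $T>t_1$.

*Staying in the trap.* Let $\tau$ be the first time after $t_1$ at which $\Psi\ge-s$. For $t_1\le t<\tau$, the bounds on $\omega$ give $y<y_1$ and $r<1-1/(2e)<0.9$. The bracket in (14) is then nonpositive, by the choice of $g$. It follows that $\max(\Psi+2s,0)^2$ has drift at most $Ch^2c_{D-2}$. Optional stopping yields

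$$s^2\Pr\{\tau\le T\}\le Ch^2M_{D-2},\qquad M_d:=E\sum_{t_1\le t<\min(\tau,T)}c_d(t). \tag{15}$$

*Counting accesses.* Clearly $M_0\le T$. For $d\le D-3$ and $t_1\le t<\tau$, the child $v_{d+1}$ of $v_d$ has value at most $g_{d+1}$, while the other child has value $g_d$. Apply (7) to that other child, with $\Delta=g_d-g_{d+1}$ and $m=N$. Since now $b_N\le h$,

$$\mathcal L\varphi\le-\kappa\frac{\Delta^2}{16}\,h\,c_{d+1}+\kappa h^2c_d .$$

We have $\varphi\ge0$ always, and $\varphi\le\ln4$ at time $t_1$. Therefore $M_{d+1}\le C(N+hM_d)$. By induction, $M_{D-2}\le C(N+h^{D-2}T)$. Substituting in (15) completes the proof. □

## 4 Learning Time II: A Faster Variant

### 4.1 Design of the Variant

The factor $N^D$ arises because an automaton learns at a rate proportional to its capacity. If accesses need not be proportional to $x$, every automaton can be given the same rate. Keep the tree, the states, and the allocation, and do the following at each step:

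1. Choose an internal node $v$ uniformly, and one of its children $w$ by a fair coin.
2. Descend from $w$ according to the current shares, and access the material reached.
3. On a reward, raise the share of $w$ by $h$, unless it is already $Nh$. Change no other automaton.

### 4.2 Analysis of the Variant

The argument follows the node-by-node regret decomposition of [17].

**Theorem 4.** *For every tree, all nonincreasing unit values (continuous or not), every initial state, and all $N,T\ge1$, the variant satisfies*

$$\frac1T\sum_{t=0}^{T-1}E\,G(x(t))\le D\left(\frac2{N+1}+\frac{(n-1)(N+1)}T\right).$$

**Proof.** Let $\hat q_v$ be the point of $[h,1-h]$ nearest to $q_v^*$, and put $V=\sum_vc_v^*(q_v-\hat q_v)^2$. By (5), $0\le V\le D$.

A move in favor of $w$ is proposed with probability $P_w/(2(n-1))$. A cancelled move would have increased $V$, so

$$\mathcal LV\le\frac h{n-1}\sum_vc_v^*\big[(q_v-\hat q_v)(P_{v^L}-P_{v^R})+h\big]\le\frac h{n-1}\,(2hD-G).$$

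The second inequality uses $|\hat q_v-q_v^*|\le h$ together with (1), (4), and (5), none of which needs continuity. Sum over $t<T$ and rearrange. □

On a balanced tree, $T=(n-1)(N+1)^2$ steps therefore give an average loss of at most $3\log_2n/(N+1)$.

## 5 Conclusions and Further Work

For continuous nonincreasing unit values and random proportional access, the H-TRAA is asymptotically optimal without slowing its upper levels. On regular instances, its steady-state loss has an explicit leading constant, which is at most logarithmic in $n$ on a balanced tree. Its worst-case learning time is $N^D$ up to a factor $\log N$, so the fast convergence observed in [1] does not extend to all instances. A change of access and update rule removes this dependence for the time-averaged loss.

Several questions remain. The constants in Theorem 1 depend on the instance, and we have no instance-independent loss bound for the unmodified H-TRAA. Discontinuous unit values and the deterministic deadline scheduler are not covered by Theorems 1–3. Finally, we do not know whether the factor $\log N$ is needed from the central state.
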